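# THE CRITICAL WINDOW FOR DECISION MAKING IN INCOMPLETELY KNOWN MULTIPLE MARKOV SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The states of a finite system form an unknown stationary Markov chain of order $k$ and are seen through a known memoryless channel. We ask how many recent observations a decision rule needs in order to be nearly optimal, whichever chain is present. We assume that the channel densities are linearly independent, that there are finitely many actions, and that prior information can lower the risk.

We show that there is a critical window of length $\eta^{-k+o(k)}$, where $0<\eta<1$ depends only on the channel. Below it, the worst-case loss from using only $n$ observations is at least of order $1/n$. Above it, this loss decays exponentially. In general $\eta$ is given by a limit. For a two-valued signal $\pm1$ in gaussian noise it is one minus the least mean square error in estimating a fair sign from one observation.

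## INTRODUCTION AND SUMMARY

The adaptive procedure of Raviv [1] estimates the law of a hidden Markov chain from all the data, and applies the estimate to a fixed window of recent observations. For each chain, some window brings the risk within $\epsilon$ of the optimum. Raviv notes that the method extends to multiple Markov chains. Since the chain is unknown, however, a window fixed in advance can depend only on its order $k$. Without noise, $k+1$ observations suffice. We ask what replaces $k+1$ when there is noise.

Let $D_k(n)$ be the largest excess risk, over chains of order $k$, of the best rule based on $n$ observations. Under the assumptions stated in the abstract we find a constant $\eta$ such that, for each $\xi\in(\eta,1)$, all sufficiently large $k$, and all $n$,

$$\frac{c_0}{n}\,e^{-n\xi^k}\;\le\; D_k(n)\;\le\; C\,e^{-n\eta^k/2k}.$$

The constants $c_0,C>0$ do not depend on $k$ or $n$. For $n\le\xi^{-k}$, a lower bound of order $1/n$ holds even among chains whose transition probabilities all exceed a constant independent of $k$ and $n$.

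Sec. I formulates the problem. In Sec. II we define $\eta$, and use Raviv's reciprocal basis to evaluate it for symmetric two-state channels and for erasure channels. We then construct a chain which remembers one bit while concealing it from the observer for about $\eta^{-k}$ steps. This is the main step. In Sec. III we prove the bounds, deduce the required window, and work out the gaussian example.

For a given simple chain, exponential loss of memory has been proved under positivity or genericity assumptions; see, for instance, [2, 3]. The closest work is that of Golowich, Moitra and Rohatgi [4], who obtain a rate uniform over all transition matrices for finite observation alphabets. Applied to blocks of $k$ states, their theorems give a sufficient window exponential in $k$. Its base agrees with ours for the binary symmetric channel and is the square of ours for the erasure channel. Lower bounds for simple chains do not transfer, because the blocks of a chain of order $k$ cannot follow an arbitrary transition matrix. Sharan, Kakade, Liang and Valiant [5] prove a power-law upper bound, which we use, and show it to be sharp for hidden Markov models whose output mechanism can be chosen freely. To our knowledge, the growth rate of the window for a fixed channel has not been determined before.

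Hiding a bit in a parity, and renewing the shares of a secret, are ideas from cryptography [6, 7]. Noise is replaced by erasures in [8]. The form of that comparison used here, and its link with percolation, come from Polyanskiy and Wu [9] and Abbe and Boix-Adserà [10].

## I. FORMULATION OF THE PROBLEM

### A. NOTATION AND TERMINOLOGY

The states $\lambda^t$, $-\infty<t<\infty$, take values in $\Lambda=\{1,\dots,r\}$ and form a stationary process with law $P$. Given the states, the observations $x^t$ are independent, and $x^t$ has density $f_i$ with respect to a measure $\mu$ when $\lambda^t=i$. Integrals are taken with respect to $\mu$ or its powers.

For a word $w\in\Lambda^k$, let $f_w$ be the product of the densities $f_{w_1},\dots,f_{w_k}$. For a real vector $Z$ indexed by $\Lambda^k$, put $f_Z=\sum_w Z(w)f_w$ and $\|Z\|=\sum_w|Z(w)|$. The vectors $|Z|$, $Z^+$ and $Z^-$ are formed entry by entry.

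There are finitely many actions, and $L(a,i)\ge0$ is the loss from action $a$ in state $i$. The Bayes risk with one observation and prior $g$ is the concave Lipschitz function

$$\varphi(g)=\int\min_a\sum_i L(a,i)\,g_i f_i . \tag{1}$$

Two assumptions are in force throughout.

**(A)** $f_1,\dots,f_r$ are linearly independent.

**(B)** $\varphi$ is not affine.

Condition (A) is the identifiability condition of [1]. If (B) fails, past observations are useless for every $P$. Mutually singular densities make $\varphi$ affine, so by (B) we may number the states so that

$$\omega=\int\min(f_1,f_2)>0 .$$

When the loss is the probability of error, this overlap is equivalent to (B).

We put $\nu=1/2$ if the observations take finitely many values, and $\nu=1$ otherwise. The letter $C$ denotes constants depending only on the channel and the loss.

### B. THE CASE WHERE $P$ IS KNOWN

Let $g^n$ be the conditional law of $\lambda^0$ given the $n-1$ observations preceding $x^0$, and let $g^\infty$ be its law given all preceding observations. The least risks with $n$ observations and with the whole past are

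$$R_n(P)=E\varphi(g^n),\qquad R(P)=E\varphi(g^\infty). \tag{2}$$

By concavity and martingale convergence, $R_n(P)$ decreases to $R(P)$. For any two laws,

$$|R_n(P)-R_n(P')|\le C\sum_{w\in\Lambda^n}|P(w)-P'(w)|, \tag{3}$$

since this holds for the risk of each fixed rule. The next lemma is the argument of [5], applied to decisions.

**Lemma 1.1:** Suppose that the states up to time 0 and the states after time 0 are conditionally independent given a variable of entropy at most $H$. Then $R_n(P)-R(P)\le C\sqrt{H/n}$. If $\varphi$ has a Lipschitz gradient, then $R_n(P)-R(P)\le CH/n$.

**Proof:** By stationarity, the expected Kullback divergence of $f_{g^\infty}$ from $f_{g^n}$ is the conditional mutual information

$$I_n=I(x^n;\,x^0,x^{-1},\dots\mid x^1,\dots,x^{n-1}).$$

The chain rule gives $\sum_n I_n\le H$. By Pinsker's inequality and (A), the mean square Euclidean distance between $g^\infty$ and $g^n$ is at most $CI_n$. This quantity is nonincreasing in $n$, since $g^n$ is a martingale with limit $g^\infty$. It is therefore at most $CH/n$.

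The first assertion follows because $\varphi$ is Lipschitz. For the second, expand $\varphi$ about $g^n$; the linear term has mean zero. Q.E.D.

For a chain of order $k$ we may take $H=k\log r$.

### C. THE CASE WHERE ONLY THE ORDER IS KNOWN

**Definition 1:** Let

$$D_k(n)=\sup_P\,[R_n(P)-R(P)],\qquad n_k(\epsilon)=\min\{n: D_k(n)\le\epsilon\}, \tag{4}$$

where $P$ ranges over the stationary chains of order $k$ with positive transition probabilities.

The procedure of [1] with a window of $n$ observations is designed to attain the risk $R_n(P)$ in the limit. Thus $n_k(\epsilon)$ is the shortest window for which its target is within $\epsilon$ of the optimum for all these chains.

**Lemma 1.2:** The supremum in (4) is unchanged if all stationary chains of order $k$ are admitted.

**Proof:** Given such a chain $P$, mix its law of $k+1$ consecutive states with the uniform law, giving the latter weight $u>0$. The first $k$ and the last $k$ coordinates of the mixture have the same law. The mixture therefore defines a stationary chain $P_u$ with positive transition probabilities.

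As $u\to0$ we have $P_u(w)\to P(w)$ for each word with $P(w)>0$, and hence for every word. By (3), for each $M$,

$$D_k(n)\ge\lim_{u\to0}\,[R_n(P_u)-R_M(P_u)]=R_n(P)-R_M(P).$$

Let $M\to\infty$. Q.E.D.

## II. THE CONCEALMENT PROBLEM

### A. DERIVATION OF THE CONSTANT

Call $Z$ *balanced* if $\|Z\|=1$ and its entries sum to zero. With the convention $0/0=0$, define

$$\Delta(Z)=\int\frac{f_Z^2}{f_{|Z|}},\qquad \eta_k=\min\{\Delta(Z): Z\text{ balanced on }\Lambda^k\}. \tag{5}$$

The integrand is at most $f_{|Z|}$, so $\Delta$ is continuous by dominated convergence.

To interpret (5), encode a fair sign by a word drawn from $2Z^+$ or from $2Z^-$. The word determines the sign exactly. If only the noisy observations of the word are given, the conditional mean of the sign has variance $\Delta(Z)$.

A *reciprocal basis* is a set of bounded functions $h_1,\dots,h_r$ with $\int h_jf_i=\delta_{ij}$. One exists by (A): as in [1], choose $\mu$ so that all $f_i\le1$, and take the $h_j$ in the span of the $f_i$. For any reciprocal basis put

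$$\Gamma=\max_i\sum_{j,l}\Big|\int h_jh_lf_i\Big|. \tag{6}$$

**Theorem 2.1:** The limit $\eta=\lim\eta_k^{1/k}$ exists, $0<\eta<1$, and $\eta_k\ge\eta^k$ for all $k$. For every reciprocal basis and every vector $z$ on $\Lambda$ with $\|z\|=1$,

$$1/\Gamma\le\eta\le\Delta(z). \tag{7}$$

If $r=2$ and a $\mu$-preserving involution exchanges $f_1$ and $f_2$, then

$$\eta=\frac12\int\frac{(f_1-f_2)^2}{f_1+f_2},\qquad \eta_k=\eta^k. \tag{8}$$

If the channel shows the state with probability $\gamma$ and erases it otherwise, then $\eta=\gamma$, for any $r$.

**Proof:** We have $\Delta(Z\otimes Z')=\Delta(Z)\Delta(Z')$, and a product of vectors of norm one is balanced as soon as one factor is. Hence $\eta_{k+l}\le\eta_k\eta_l$, so the limit exists and equals $\inf\eta_k^{1/k}$. For the same reason $\eta_k\le\eta_1\Delta(z)^{k-1}$, which gives the upper bound in (7). Taking $z=(\frac12,-\frac12,0,\dots,0)$ gives $\eta\le\int|f_z|=1-\omega<1$.

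For balanced $Z$ put

$$T=\sum_w\operatorname{sgn}Z(w)\,h_{w_1}(x^1)\cdots h_{w_k}(x^k).$$

Then $\int Tf_Z=1$. Expanding the square and using (6) in each coordinate gives $\int T^2f_v\le\Gamma^k$ for every word $v$. By Schwarz's inequality,

$$1\le\Delta(Z)\int T^2f_{|Z|}\le\Delta(Z)\,\Gamma^k .$$

This proves (7), and shows that $\eta>0$.

In the symmetric case the integral formula in (8) is the value of $\eta_1$. Let $\tau=(f_1-f_2)/(f_1+f_2)$. By symmetry, $\tau$ has mean $\eta_1$ under $f_1$, mean $-\eta_1$ under $f_2$, and second moment $\eta_1$ under both. Thus $(1\pm\tau/\eta_1)/2$ is a reciprocal basis. With $v=1/\eta_1-1$, the four integrals in (6) are, for either $i$,

$$1+v/4,\qquad v/4,\qquad -v/4,\qquad -v/4 .$$

So $\Gamma=1/\eta_1$, and $\eta_k=\eta_1^k$.

For the erasure channel, let $h_j$ be $1/\gamma$ times the indicator of the output $j$. Then $\Gamma=1/\gamma$, while $\eta_1=\gamma$. Q.E.D.

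### B. CONSTRUCTION OF A SYSTEM

We want a chain which keeps a sign $c$ forever and uses it to bias certain states slightly. A chain of order $k$ can store $c$ only in its last $k$ states, and all of these are observed.

Two simple designs with states $\pm1$ fall short. If every $k$ consecutive states have product $c$, the sequence is periodic, and it is learned in $O(k\log k)$ steps. If independent blocks each have product $c$, the chain must recall almost two blocks, so the blocks have length only about $k/2$. We shall use fresh random data together with sparse, overlapping parity checks.

We first choose the bias.

**Lemma 2.2:** There are $\kappa>0$ and vectors $g,d$ such that $g\pm d$ are strictly positive probability vectors and, for $0\le\delta\le1$,

$$\varphi(g)-\tfrac12[\varphi(g+\delta d)+\varphi(g-\delta d)]\ge\kappa\,\delta^{2\nu}. \tag{9}$$

**Proof:** By (B) and continuity, $\varphi$ is not affine on some closed segment of strictly positive probability vectors. Parametrize this segment by $t\in[0,1]$ and subtract the chord. We obtain a concave function $\chi$ with $\chi(0)=\chi(1)=0<\max\chi$.

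If $0<\kappa'<\max\chi$, then $\chi(t)+\kappa't^2$ attains its maximum at an interior point $t_0$. Averaging its values at $t_0\pm h$ gives

$$\chi(t_0)-\tfrac12[\chi(t_0+h)+\chi(t_0-h)]\ge\kappa'h^2 .$$

If the observations take finitely many values, $\chi$ is piecewise linear, and we take $t_0$ at a corner instead. The left side is then at least $h/2$ times the drop in slope. In both cases let $g$ correspond to $t_0$, and let $d$ be a short vector along the segment. Q.E.D.

Fix integers $s,q\ge2$, and put

$$N=(s+1)^2+4,\qquad \zeta=16\,\eta_{s^2}/\omega . \tag{10}$$

Fix also $0<\delta\le1$ and $0\le\theta\le1/(4N)$. By continuity, there is a balanced $Z$ on $\Lambda^{s^2}$ with no zero entry and with $\Delta(Z)\le2\eta_{s^2}$. We choose one for each $s$.

Let $c$ and $b_j$, $-\infty<j<\infty$, be independent fair signs. Time is divided into *frames* of length $N$, each of the form

$$\underbrace{1\cdots1}_{s+1}\ \ \underbrace{2\,[\text{data}]\ \cdots\ 2\,[\text{data}]}_{s\text{ groups}}\ \ 2\ [\text{check}]\ [\text{probe}]\ 2 .$$

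We call the initial run the *header* and the displayed 2's *separators*. Frame $j$ is filled as follows, with independent random choices.

1. The *data* form a word of length $s^2$, cut into $s$ groups of length $s$. The word is drawn from $2Z^+$ if $b_j=1$, and from $2Z^-$ if $b_j=-1$.
2. The *check* is state 1 or state 2 according as the sign $e_j=c\,b_jb_{j-1}\cdots b_{j-q+1}$ is $1$ or $-1$.
3. The *probe* is a state drawn from $g+c\,\delta d$.

Next, each header state, separator and check is independently replaced, with probability $\theta$, by a uniformly chosen state. The case $\theta>0$ is needed only for Theorem 3.3. Finally, the whole sequence is shifted by an independent *phase* $U$, uniform modulo $N$. Call the resulting stationary law $P^*$.

**Lemma 2.3:** Let $k\ge(q+1)N$.

(i) Given $U$, $c$ and all past states, the law of the next state depends only on $U$, $c$ and the last $k$ states. If $\theta>0$, its entries have a positive lower bound which does not depend on $q$, $k$ or $\delta$.

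(ii) If $\theta=0$, then $P^*$ is a Markov chain of order $k$.

(iii) $U$ and $c$ are almost surely determined by $x^0,x^{-1},\dots$.

**Proof:** The last $k$ states contain the current unfinished frame and the $q$ complete frames before it. The data words are independent with law $|Z|$, and each determines its sign $b_j$. This gives the first part of (i). For the lower bound, take the least of $\theta/r$, the entries of $|Z|$, and the entries of $g\pm d$.

Every stretch of $s+1$ consecutive positions, other than a header, contains a separator. So when $\theta=0$ the last $k$ states determine $U$. The check of the last complete frame, with the $q$ data words that enter it, then determines $c$. Thus (ii) follows from (i).

For (iii), condition on $U$ and $c$, fix $t\le0$, and average

$$h_1(x^{t-jN})\cdots h_1(x^{t+s-jN})$$

over $j=1,2,\dots$. These variables are bounded, identically distributed and finitely dependent. The averages therefore converge almost surely to the conditional probability that $\lambda^t=\dots=\lambda^{t+s}=1$. This probability is at least $3/4$ if a header begins at $t$, and at most $1/4$ otherwise. Hence $U$ is determined. The averages of $h_i$ over the probes then converge to $g_i+c\,\delta d_i$, which determines $c$. Q.E.D.

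### C. RATE OF DISCLOSURE

Say that a channel from a sign $B$ to an output $y$ has *strength at most* $p$, where $p\le1$, if $\operatorname{Var}E[B\mid y]\le p\operatorname{Var}B$ for every law of $B$. Equality holds for the erasure channel which shows $B$ with probability $p$.

Suppose that the output densities are $F_\pm=\bar F(1\pm\tau)$ and that $EB=m$, $|m|<1$. The output has density $\bar F(1+m\tau)$, and $E[B\mid y]=(m+\tau)/(1+m\tau)$. Therefore

$$\operatorname{Var}E[B\mid y]=(1-m^2)^2\int\frac{\bar F\tau^2}{1+m\tau}\le 2\Big(\int\bar F\tau^2\Big)\operatorname{Var}B. \tag{11}$$

The next lemma is a mean square form of the comparison in [9, 10].

**Lemma 2.4:** Let $c,B_1,\dots,B_l$ be signs with any joint law. Send the $B_t$ through independent channels of strengths at most $p_t$. The expected conditional variance of $c$ given the outputs does not increase if channel $t$ is replaced, for each $t$, by the erasure channel which shows $B_t$ with probability $p_t$.

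**Proof:** Replace the channels one at a time, conditioning on all the other outputs. Since $B_t$ takes two values, $E[c\mid B_t]=\alpha+\beta B_t$. The output $y_t$ lowers the expected variance of $c$ by

$$\beta^2\operatorname{Var}E[B_t\mid y_t]\le p_t\,\beta^2\operatorname{Var}B_t .$$

The right side is the amount by which the erasure output lowers it. Q.E.D.

**Lemma 2.5:** Suppose that $\zeta\le1/2$ and $\delta=1/(2\sqrt n)$. Fix the phase, and let $Y$ consist of the observations in frames $1,\dots,n$. Then

$$E\operatorname{Var}(c\mid Y)\ge\tfrac12\exp(-4n\zeta^q). \tag{12}$$

**Proof:** Headers and separators carry no information once the phase is fixed. The other observations of frame $j$ are the outputs of three independent channels.

- The data channel has input $b_j$. By (11), its strength is at most $p=4\eta_{s^2}$.
- The check channel has input $e_j$. Since $f_1$ and $f_2$ have a common part of mass $\omega$, its output can be simulated from an erasure channel which shows $e_j$ with probability $1-\omega$. Its strength is thus at most $1-\omega$, whatever $\theta$ is.
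- The probe channel has input $c$. Since $|f_d|\le f_g$, its strength is at most $2\delta^2=1/(2n)$, by (11).

By Lemma 2.4 it suffices to prove (12) for the corresponding erasure channels. With probability at least $1/2$, all $n$ probes are erased.

Form a graph on the integers $1-q,\dots,n$. For each $j=1,\dots,n$ it has a *short* edge $\{j-1,j\}$, which is open if $b_j$ is shown, and a *long* edge $\{j-q,j\}$, which is open if $e_j$ is shown. Call a simple cycle *odd* if it has an odd number of long edges.

Suppose that all probes are erased and no odd cycle is open. We claim that the outputs then say nothing about $c$. We may write $b_j=v_{j-1}v_j$, where $v_{1-q},\dots,v_n$ are independent fair signs, independent of $c$. Then $e_j=c\,v_{j-q}v_j$. As there is no open odd cycle, the vertices can be given signs $u_i$ which agree across every open short edge and disagree across every open long edge. The map

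$$(c,(v_i))\mapsto(-c,(u_iv_i))$$

preserves the joint law and every value shown. Hence the conditional variance of $c$ is 1.

It remains to bound the probability that no odd cycle is open. The long edges of an odd cycle have a total displacement which is an odd multiple of $q$. The cycle therefore has $l\ge q$ short edges.

Traverse the cycle starting with one of its short edges, for which there are at most $n$ choices. It splits into $l$ steps, each consisting of a short edge followed by a possibly empty run of long edges. Such a run keeps one direction, since the cycle is simple. The probabilities of being open, summed over all possible steps from a given vertex, come to at most

$$2p\Big(1+2\sum_{t\ge1}(1-\omega)^t\Big)\le\frac{4p}{\omega}=\zeta .$$

The edges of a cycle are distinct. So, if $p_K$ is the probability that the odd cycle $K$ is open,

$$\sum_Kp_K\le n\sum_{l\ge q}\zeta^l\le2n\zeta^q .$$

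Harris's inequality [11] states that decreasing events determined by independent edges are positively correlated. Each $p_K$ is at most $1/2$, so the probability that no odd cycle is open is at least

$$\prod_K(1-p_K)\ge\exp\Big(-2\sum_Kp_K\Big)\ge\exp(-4n\zeta^q).$$

This event is independent of the erasure of the probes. Q.E.D.

## III. DECISION MAKING WITH A FINITE WINDOW

### A. THE CRITICAL WINDOW

**Lemma 3.1:** If $\zeta\le1/2$ and $\delta=1/(2\sqrt n)$, then

$$R_n(P^*)-R(P^*)\ge\frac{\kappa}{16N}\,n^{-\nu}\exp(-4n\zeta^q). \tag{13}$$

**Proof:** The risk $R_n(P^*)$ is at least the Bayes risk given $n$ observations and $U$. By Lemma 2.3(iii), $R(P^*)$ is at most the Bayes risk given $n$ observations, $U$ and $c$. The difference of these two Bayes risks is an average of $N$ nonnegative terms, one for each phase. We keep only the phase in which the present state is a probe.

For this phase, let $m$ be the conditional mean of $c$ given the $n-1$ preceding observations. The term in question is $EJ(m)$, where

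$$J(m)=\varphi(g+m\delta d)-\frac{1+m}2\,\varphi(g+\delta d)-\frac{1-m}2\,\varphi(g-\delta d).$$

The function $J$ is concave and vanishes at $\pm1$. Hence

$$J(m)\ge(1-|m|)J(0)\ge\tfrac12(1-m^2)J(0).$$

By (9), $J(0)\ge\kappa n^{-\nu}/4$. The observations used lie within $n$ consecutive frames, so $E(1-m^2)$ is at least the right side of (12). Q.E.D.

**Theorem 3.2:** Assume (A) and (B). For all $k$ and $n$,

$$D_k(n)\le C\exp(-n\eta^k/2k). \tag{14}$$

For every $\xi\in(\eta,1)$ there are $c_0>0$ and $k_0$ such that, for all $k\ge k_0$ and all $n$,

$$D_k(n)\ge c_0\,n^{-\nu}\exp(-n\xi^k). \tag{15}$$

**Proof:** By (10) and Theorem 2.1, $\zeta^{1/N}\to\eta$ as $s\to\infty$. Fix $s$, and then $\beta\in(0,1)$, so that $\zeta\le1/2$ and $\zeta^{(1-\beta)/N}<\xi$. Put

$$q=\lfloor(1-\beta)k/N\rfloor-1 . \tag{16}$$

For large $k$ we have $q\ge2$ and $4\zeta^q\le\xi^k$. Take $\theta=0$. Then $P^*$ has order $k$, and (15) follows from Lemmas 3.1 and 1.2.

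We turn to (14). As in Bhattacharyya's bound and in [4], a square root supplies the contraction. For a row vector $X$ on $\Lambda^k$ put $\psi(X)=\sqrt{\|X^+\|\,\|X^-\|}$. Let $F(y)$ be the diagonal matrix with entries $f_w(y)$. We claim that, for every stochastic matrix $Q$,

$$\psi(XQ)\le\psi(X),\qquad \int\psi(XF(y))\le e^{-\eta^k/2}\,\psi(X). \tag{17}$$

The first inequality holds because $(XQ)^\pm\le X^\pm Q$. For the second we may assume $\psi(X)>0$. Write $f_{X^\pm}/\|X^\pm\|=\bar F(1\pm\tau)$. Since $X^+$ and $X^-$ have disjoint supports, $\int\bar F\tau^2\ge\eta_k\ge\eta^k$. By Jensen's inequality,

$$\int\psi(XF(y))=\psi(X)\int\bar F\sqrt{1-\tau^2}\le\psi(X)\sqrt{1-\eta^k},$$

which proves (17).

Let $P$ have order $k$, and put $l=\lfloor n/k\rfloor$. We may assume $l\ge1$. Cut the states into blocks $w^1,w^2,\dots$ of length $k$, going backward from time 0, and let $y^1,y^2,\dots$ be their observations. The blocks form a simple stationary Markov chain, being the time reversal of one. Let $Q$ be its transition matrix.

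Given $w^l$, the observations before block $l$ are independent of $(\lambda^0,y^1,\dots,y^l)$. So $R(P)$ is at least the Bayes risk given $y^1,\dots,y^l$ and $w^l$. It is therefore enough to bound the gain from being told $w^l$ in addition to $y^1,\dots,y^l$.

For actions $a,a'$ put

$$X_0^{aa'}(w)=P(w)\,[L(a,w_k)-L(a',w_k)],$$

$$X^{aa'}=X_0^{aa'}F(y^1)\,Q\,F(y^2)\cdots Q\,F(y^l).$$

The entry $X^{aa'}(w)$ is the joint density of $y^1,\dots,y^l$ and the event $w^l=w$, multiplied by the conditional expectation of the difference of the two losses.

Let $a$ be the best action given $y^1,\dots,y^l$. For each $a'$, the entries of $X^{aa'}$ then have a nonpositive sum, so $\|(X^{aa'})^+\|\le\psi(X^{aa'})$. The gain is the integral of

$$\sum_w\max_{a'}X^{aa'}(w)\le\sum_{a'}\|(X^{aa'})^+\|\le\sum_{a'',a'}\psi(X^{a''a'}).$$

Applying (17) $l$ times bounds this integral by $Ce^{-l\eta^k/2}$, which gives (14). Q.E.D.

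The chain used for (15) has forbidden transitions. The critical window does not depend on this feature.

**Theorem 3.3:** Assume (A) and (B), and let $\xi\in(\eta,1)$. There are $c_1,\theta_0>0$ and $k_1$ with the following property. For each $k\ge k_1$ and each $n\le\xi^{-k}$, some stationary chain $P$ of order $k$, with all transition probabilities at least $\theta_0$, satisfies

$$R_n(P)-R(P)\ge c_1n^{-\nu}.$$

**Proof:** Keep $s$, $\beta$ and $q$ as in (16), take $\delta=1/(2\sqrt n)$, and put $q'=\lfloor\beta k/N\rfloor$. Fix $\theta\in(0,1/(4N)]$ so small that $2\theta^{\beta/(4N)}\le\xi^7$.

Let $P$ be the stationary chain of order $k$ which has the same law of $k+1$ consecutive states as $P^*$. Its transition probabilities are averages of those in Lemma 2.3(i). They are therefore at least some $\theta_0>0$ independent of $k$ and $n$.

We first show that under $P^*$ the last $k$ states almost determine $U$ and $c$. These states contain at least $q+q'$ complete frames. Estimate $U$ from the residue class modulo $N$ in which the most stretches of $s+1$ ones begin. Then estimate $c$ by a majority vote among the checks of the last $q'$ complete frames, each multiplied by its $q$ data signs.

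Both estimates are correct if fewer than $q'/2$ of the $k$ states were replaced. Indeed, each replacement changes the count in a given residue class by at most one, and spoils at most one vote. For large $k$ the probability of error is thus at most

$$2^k\theta^{q'/2}\le\xi^{7k}.$$

The transition law of Lemma 2.3(i) and the transition law of $P$ are each within $\xi^{7k}$, in mean total variation under $P^*$, of the law obtained by using the estimates in place of $U$ and $c$. Start the two processes from a common block of $k$ states and couple them step by step. They disagree somewhere in their first $M$ states with probability at most $2M\xi^{7k}$.

Take $M=\lceil\xi^{-5k}\rceil$. By (3), passing from $P^*$ to $P$ changes $R_n$ and $R_M$ by $O(\xi^{2k})$. By Lemma 2.3(i), Lemma 1.1 applies to $P^*$ with $H=k\log r+\log(2N)$, and gives $R_M(P^*)-R(P^*)=O(\xi^{2k})$. Hence, uniformly in $n\le\xi^{-k}$,

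$$R_n(P)-R(P)\ge R_n(P)-R_M(P)\ge R_n(P^*)-R(P^*)-O(\xi^{2k}).$$

By Lemma 3.1, $R_n(P^*)-R(P^*)\ge\kappa n^{-\nu}/(16eN)$. Since $n^{-\nu}\ge\xi^k$, the error term is less than half of this bound for large $k$. Q.E.D.

**Theorem 3.4:** Assume (A) and (B). Suppose also that the observations take finitely many values, or that $\varphi$ has a Lipschitz gradient. Then, for every $\alpha>0$,

$$\lim_{k\to\infty}\frac1k\log n_k(e^{-\alpha k})=\min\Big(\frac\alpha\nu,\ \log\frac1\eta\Big). \tag{18}$$

**Proof:** Put $\epsilon=e^{-\alpha k}$. Lemma 1.1 gives $n_k(\epsilon)=O(k\epsilon^{-1/\nu})$, and (14) gives $n_k(\epsilon)=O(k^2\eta^{-k})$. On the other hand, for large $k$, (15) shows that $D_k(n)>\epsilon$ whenever $n\le\xi^{-k}$ and $n^\nu<c_0/(e\epsilon)$. Take logarithms, let $k\to\infty$, and then let $\xi$ decrease to $\eta$. Q.E.D.

### B. REMARKS

The limit in the definition of $\eta$ cannot in general be replaced by $\eta_1$. For example, let there be two states and two outputs, with $f_1=(1,0)$ and $f_2=(\frac14,\frac34)$. Then $\eta_1=3/5$. But $\Gamma=7/3$, and $\Delta(z)=5/9$ for $z=(\frac13,-\frac23)$. Thus $3/7\le\eta\le5/9$. Theorems 3.2–3.4 apply to this channel, but we do not know its constant in closed form.

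Under the hypotheses of Theorem 3.4, and for $n\le\xi^{-k}$, the bounds of Lemma 1.1 and Theorem 3.2 differ by a factor of order $k^\nu$. We have not determined how much of that factor is real.

### C. EXAMPLE

Consider the two-valued signal in additive gaussian noise treated in [1]. After a linear change of scale, the states are $\pm1$ and the noise has variance $\sigma^2$. The reflection $x\to-x$ exchanges the two densities, and the function $\tau$ in the proof of Theorem 2.1 is $\tanh(x/\sigma^2)$. Hence

$$\eta=\frac1{\sigma\sqrt{2\pi}}\int\tanh(x/\sigma^2)\,e^{-(x-1)^2/2\sigma^2}\,dx .$$

This is one minus the least mean square error in estimating a fair sign from a single observation.

For the three-action squared-error loss of [1], $\varphi$ vanishes at the two degenerate priors and is positive between them. So (B) holds, and Theorems 3.2 and 3.3 apply.

The same is true when the loss is the probability of error. In that case, if the prior has mean $m$ and $\bar F$ is the average of the two densities,

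$$\varphi=\tfrac12-\tfrac12\int|m+\tau|\,\bar F .$$

The second derivative in $m$ is minus the density of $\tau$ at $-m$, which is bounded. Lemma 1.1 and Theorem 3.2 therefore give, for each $\xi\in(\eta,1)$ and all large $k$,

$$\frac{c_0}{e\,n}\le D_k(n)\le\frac{Ck}{n}\qquad(n\le\xi^{-k}).$$

Once $n$ exceeds $k\eta^{-k}$, the exponential bound (14) takes over.

Here the transition can be located more closely. Since $\eta_{s^2}=\eta^{s^2}$, we may apply Lemma 3.1 with $s=\lfloor k^{1/3}\rfloor$, $q=\lfloor k/N\rfloor-1$ and $\theta=0$. Then $qs^2=k-O(k^{2/3})$, and for large $k$ and all $n$,

$$D_k(n)\ge\frac{1}{Ck^{2/3}n}\exp\big(-n\,\eta^{\,k-Ck^{2/3}}\big).$$

The critical window is thus $\eta^{-k+O(k^{2/3})}$. When signal and noise have equal power, $\eta\approx0.55$, and the window grows like $1.82^k$.
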